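\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs}

\newtheorem{bigthm}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vct}[1]{\bm{#1}}
\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\Fee}{\mtx{\Phi}}
\newcommand{\coll}[1]{\mathscr{#1}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\range}{\operatorname{range}}

\begin{document}

\title{A Narrow Sparsity Gap: \\ Strongly Incoherent Tight Frames of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropp proved that a generic combination of $s$ linearly independent atoms, in a dictionary with coherence $\mu$, cannot be rewritten with a disjoint set of fewer than about $s+\mu^{-1}\sqrt{s}$ atoms. We show that this bound is nearly optimal for tight frames of polynomial size and polynomially small coherence, even when the support is random. For fixed $0<\alpha<1/2$ and $\varepsilon>0$, and for all large $m$, we construct a tight frame in $\C^m$ with coherence $m^{-\alpha-o(1)}$ in which \emph{every} set of $s\le m$ atoms lies in the span of at most $m^{\varepsilon}(s+\mu^{-1}\sqrt{s})$ other atoms. The number of atoms is a polynomial in $m$ whose degree depends on $\varepsilon$. The main ingredient is a frame with nearly minimal coherence whose atoms are all $m^{\varepsilon}$-sparse combinations of a much smaller family of vectors.
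\end{abstract}

\section{Introduction}

This paper constructs dictionaries in which every sparse signal can be rewritten almost as cheaply as the uncertainty principle for generic signals permits. We first fix notation and review the known lower bounds, and then we state the new results.

\subsection{Dictionaries and Disjoint Representations}

A \emph{dictionary} is a complex $m\times N$ matrix $\Fee$ whose columns, the \emph{atoms}, are unit vectors that span $\C^m$. It is a \emph{tight frame} when $\Fee\Fee^*=(N/m)\mathbf{I}$. Its \emph{coherence} $\mu$ is the largest modulus of an inner product between two different atoms. We write $\Fee_S$ for the submatrix formed by a set $S$ of atoms.

The quantity we study is the cost of replacing $S$:
$$
\tau(S)=\min\{\abs{T} : T\cap S=\emptyset,\ \range(\Fee_S)\subset\range(\Fee_T)\}.
$$
Every signal in $\range(\Fee_S)$ can be expressed with $\tau(S)$ atoms outside $S$. Now suppose that $S$ is linearly independent and the signal is \emph{generic}, meaning that its coefficient vector has a density on $\C^S$. Then, almost surely, fewer atoms will not do, since finitely many proper subspaces form a null set. The ratio $\tau(S)/\abs{S}$ measures the \emph{sparsity gap}.

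\subsection{Lower Bounds on the Gap}

For arbitrary signals, coherence guarantees uniqueness only up to sparsity about $\mu^{-1}$~\cite{DE03}, and the Dirac comb shows that this limit is real~\cite{DS89}. Cand\`es and Romberg passed the limit by making the support and the coefficients random~\cite{CR06}. Tropp then introduced the sparsity gap and proved two bounds~\cite[Thms.~1 and~2]{Tro10}. The first holds for every support.

\begin{prop}[Tropp]\label{prop:strong}
If $S$ is nonempty and linearly independent, then $\abs{S}+\tau(S)>\mu^{-1}\sqrt{\abs{S}}$.
\end{prop}

Since also $\tau(S)\ge\abs{S}$, it follows that
\begin{equation}\label{eqn:lower}
\tau(S)>\tfrac13\bigl(\abs{S}+\mu^{-1}\sqrt{\abs{S}}\bigr).
\end{equation}
The gap is therefore large when $\abs{S}\ll\mu^{-2}$. Beyond that level, the second bound takes over. Here $\mathrm{c}>0$ is an absolute constant.

\begin{prop}[Tropp]\label{prop:weak}
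Let $\Fee$ be a tight frame with $N>2m$ and $\mu\le\mathrm{c}/\log N$. A uniformly random set $S$ of $s\le\mathrm{c}m/\log N$ atoms satisfies $\tau(S)>(1+\mathrm{c}m/N)s$, except with probability $\mathrm{O}(N^{-1})$.
\end{prop}

Later papers refine the uniqueness thresholds~\cite{KDB12} and count alternative representations~\cite{AGNR14}. They do not address the following question. Suppose that $\Fee$ is a tight frame with $N=m^{\mathrm{O}(1)}$ atoms and coherence near $m^{-\alpha}$, where $\alpha<1/2$. A single atom costs about $\mu^{-1}$ atoms or more to replace, and a random set of atoms stays well conditioned until its size is nearly $m$. Must the gap of a random set remain a power of $m$ throughout the range $\mu^{-2}\ll s\ll m$?

\subsection{A Narrow Gap}

Our main result shows that no fixed power can be guaranteed. In fact, the bound~\eqref{eqn:lower} can be nearly attained by all supports of all sizes in a single dictionary.

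\begin{bigthm}[Narrow Gap under Strong Incoherence]\label{thm:gap}
Fix $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\varepsilon)$ such that, for every sufficiently large $m$, some $m\times N$ tight frame has
$$
2m<N\le m^{C},\qquad \frac{m^{-\alpha}}{2\log m}\le\mu\le m^{-\alpha},
$$
and every set $S$ of at most $m$ of its atoms satisfies
$$
\tau(S)\le m^{\varepsilon}\bigl(\abs{S}+\mu^{-1}\sqrt{\abs{S}}\bigr).
$$
\end{bigthm}

In these frames, \eqref{eqn:lower} gives the cost of each linearly independent set to within a factor $3m^{\varepsilon}$. No random model for the support can improve it by more.

For example, take $s=\lfloor m^{\beta}\rfloor$ with $2\alpha<\beta<1$. The hypotheses of Proposition~\ref{prop:weak} hold, and both $\mu^{-1}$ and $m/s$ grow like powers of $m$. Nevertheless, every set of $s$ atoms has gap at most $2m^{\varepsilon}$. Hence there is no absolute constant $\mathrm{c}>0$ for which the factor in Proposition~\ref{prop:weak} can be raised to $\min\{\mu^{-1},m/s\}^{\mathrm{c}}$, even for families of polynomial size.

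The theorem has limitations. The exponent $C(\varepsilon)$ is very large, and the result says nothing about frames with bounded redundancy $N/m$. The construction is probabilistic, and we do not bound the coefficients in the alternative representations.

Section~\ref{sec:reduction} derives Theorem~\ref{thm:gap} from our second result, which is proved in Sections~\ref{sec:algebra} and~\ref{sec:factor}.

\begin{bigthm}[Sparse Factorization of an Incoherent Frame]\label{thm:factor}
Fix $\varepsilon\in(0,1)$ and $A\ge1$. There is a constant $C=C(\varepsilon,A)$ such that, for every sufficiently large $m$, some $m\times N$ tight frame $\mtx{\Psi}$ has $N\le m^{C}$, has coherence at most $5\sqrt{(\log N)/m}$, and factors as
$$
\mtx{\Psi}=\mtx{Y}\mtx{X},
$$
where $\mtx{Y}$ has at most $N/m^{A}$ columns and each column of $\mtx{X}$ has at most $m^{\varepsilon}$ nonzero entries.
\end{bigthm}

Thus a typical column of $\mtx{Y}$ is shared by a great many atoms, each atom has few constituents, and the sharing leaves no trace in the inner products.

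This is impossible when $\mtx{Y}=\mathbf{I}$. If each atom has at most $q$ nonzero entries, then some coordinate has modulus at least $q^{-1/2}$ in $B\ge N/m$ atoms. The Gram matrix of those atoms has norm at least $B/q$ and at most $1+B\mu$, so $q\ge(\mu+m/N)^{-1}$. See~\cite{NN13} for sharper bounds. In the language of~\cite{DGW19}, Theorem~\ref{thm:factor} is a linear data structure that answers nearly orthogonal queries with far fewer than $\mu^{-1}$ probes.

\subsection{Sources of the Argument}

The proof of Theorem~\ref{thm:factor} combines several known ideas. We pass to an abelian cover of a structure without short cycles, as in~\cite{AGS12}. We keep the cover small by using polynomials of low degree, as in the short code~\cite{BGH15}, and we test functionals against a random multiplier, as in~\cite{DG15}. The character sum~\eqref{eqn:stencil} is the decoding device of matching vector codes~\cite{Efr12}. Lemma~\ref{lem:generic} is a dimension count in the spirit of~\cite{Buk15}. Lemma~\ref{lem:lowrank} adapts a standard argument about catalecticant matrices~\cite{BB14}; a related rank argument over finite fields appears in~\cite{GRT26}.

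\section{Hide and Seek}\label{sec:reduction}

In this section, we assume Theorem~\ref{thm:factor} and prove Theorem~\ref{thm:gap}. The columns of $\mtx{Y}$ may be highly coherent, so they cannot serve as atoms. Instead, we hide each one as a faint perturbation of an orthonormal basis in an auxiliary space. Dirac combs let us recover the hidden vectors cheaply. Throughout, $m$ is large in terms of $\alpha$ and $\varepsilon$.

\subsection{The Dictionary}

Let $k$ be the power of two with
$$
m^{2\alpha}\log^2m\le k<2m^{2\alpha}\log^2m.
$$
Put $m_1=m-k\ge m/2$, and split $\C^m=\C^{m_1}\oplus\C^k$. Index the coordinates of $\C^k$ by the binary vector space $G$ of size $k$. Each sign vector $\sigma\in\{\pm1\}^G$ determines an orthonormal basis
$$
\vct{w}_{\sigma,a}(i)=k^{-1/2}\sigma(i)(-1)^{a\cdot i},\qquad a\in G.
$$
For each subspace $H\subset G$ and each $a\in G$, orthogonality of characters gives
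\begin{align}
\operatorname{supp}\Bigl(\sum\nolimits_{b\in a+H}\vct{w}_{\sigma,b}\Bigr)&=H^{\perp},\label{eqn:comb1}\\
\operatorname{supp}\Bigl(\sum\nolimits_{b\in H^{\perp}}(-1)^{a\cdot b}\vct{w}_{\sigma,b}\Bigr)&=a+H.\label{eqn:comb2}
\end{align}

Apply Theorem~\ref{thm:factor} in dimension $m_1$, with parameters $\varepsilon/2$ and $A=6$. We obtain a tight frame $\mtx{\Psi}$ with $N_1$ atoms, each a combination of at most $q=m^{\varepsilon/2}$ columns of $\mtx{Y}$. Discard the zero columns of $\mtx{Y}$ and normalize the others. Their number satisfies $1\le n_1\le N_1/m_1^6$.

Next, form a list $\coll{Y}$ by applying all $m_1^2$ time--frequency shifts to these columns, attaching both signs, and repeating each result $m+1$ times. The list has length $n_2=2m_1^2(m+1)n_1$. The time--frequency shifts of a unit vector form a tight frame, so
\begin{equation}\label{eqn:balanced}
\sum\nolimits_{\vct{y}\in\coll{Y}}\vct{y}=\vct{0}
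\quad\text{and}\quad
\sum\nolimits_{\vct{y}\in\coll{Y}}\vct{y}\vct{y}^*=\frac{n_2}{m_1}\mathbf{I}.
\end{equation}
Set $n_0=\lfloor N_1/m_1\rfloor-n_2$, and note that $n_0\ge m+1$. Define $\theta$ by
\begin{equation}\label{eqn:theta}
\theta n_2(1+k/m_1)=1+n_0+n_2-N_1/m_1.
\end{equation}
The right-hand side lies in $(0,1]$, so $0<\theta\le1/n_2\le m^{-2}$.

The dictionary $\Fee$ consists of the following atoms.
\begin{enumerate}
\item The $N_1$ columns of $\mtx{\Psi}$, in $\C^{m_1}$.
\item The $k$ standard basis vectors, or \emph{spikes}, in $\C^k$.
\item A collection of $n_0$ \emph{empty blocks} $\{\vct{w}_{\sigma,a}:a\in G\}$.
\item For each entry $\vct{y}$ of $\coll{Y}$, a block that \emph{carries} $\vct{y}$:
$$
\{\sqrt{1-\theta}\,\vct{w}_{\sigma,a}+\sqrt{\theta}\,\vct{y}:a\in G\}.
$$
\end{enumerate}
Each block has its own sign vector $\sigma$, with $\sigma(0)=1$. Every spike and every atom in a block has a \emph{label} $a\in G$.

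\begin{lemma}\label{lem:frame}
For some choice of signs, $\Fee$ is a tight frame whose size and coherence obey the bounds in Theorem~\ref{thm:gap}.
\end{lemma}

\begin{IEEEproof}
The vector $\sum_a\vct{w}_{\sigma,a}$ is the same for every block because $\sigma(0)=1$. By~\eqref{eqn:balanced}, the matrix $\Fee\Fee^*$ is therefore block diagonal. It acts on $\C^{m_1}$ as the scalar $(N_1+\theta kn_2)/m_1$ and on $\C^k$ as the scalar $1+n_0+(1-\theta)n_2$. These scalars agree by~\eqref{eqn:theta}, so the frame is tight. Their common value $N/m$ is at most $N_1/m_1+1$. Hence $2m<N_1\le N\le2N_1+m\le m^{C}$.

Choose the remaining signs independently and uniformly. By Hoeffding's inequality and a union bound, there is an outcome in which any two vectors $\vct{w}_{\sigma,a}$ from different blocks have inner product at most $4\sqrt{(\log N)/k}$ in modulus. For this outcome,
$$
\mu\le\max\Bigl\{5\sqrt{\tfrac{\log N}{m_1}},\ 4\sqrt{\tfrac{\log N}{k}}+\theta,\ \sqrt{\theta}\Bigr\}\le m^{-\alpha}.
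$$
A spike and an atom from an empty block show that $\mu\ge k^{-1/2}\ge m^{-\alpha}/(2\log m)$.
\end{IEEEproof}

\subsection{Replacing a Set of Atoms}

\begin{lemma}\label{lem:replace}
Let $S$ be a set of $s$ atoms of $\Fee$, where $1\le s\le m$, and put $J=\lfloor\log_2s\rfloor+1$. Then
$$
\tau(S)\le\max\bigl\{5qs,\ (4J+2)\sqrt{qsk}\bigr\}.
$$
\end{lemma}

\begin{IEEEproof}
Call a block \emph{clean} if it is disjoint from $S$. Since $s\le m$, we may fix a clean empty block, and each vector in $\coll{Y}$ is carried by some clean block. Let $\coll{Y}_S$ consist of the vectors of $\coll{Y}$ that appear in the sparse expansion of a column of $\mtx{\Psi}$ in $S$, or that are carried by a block meeting $S$. Then $\abs{\coll{Y}_S}\le qs$.

First suppose that $qs>k/4$. Let $T$ contain the clean empty block and, for each $\vct{y}\in\coll{Y}_S$, one atom from a clean block that carries $\vct{y}$. The span of $T$ contains $\C^k$ and $\coll{Y}_S$, hence all of $S$. Moreover, $\abs{T}\le k+qs\le5qs$.

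Now suppose that $qs\le k/4$. Let $h$ be the largest power of two not exceeding $\sqrt{k/(qs)}$, so that $sh\le k/2$. For the moment, regard the spikes as one more block. Consider an atom of $S$ with label $a$. A subspace $H$ \emph{isolates} this atom if no other atom of $S$ in the same block has its label in $a+H$. A uniformly random subspace of size $h$ fails to do so with probability at most $sh/k\le1/2$. Since $s2^{-J}<1$, there are subspaces $H_1,\dots,H_J$ of size $h$ such that each labeled atom of $S$ is isolated by one of them.

Let $T$ consist of those atoms in the following list that lie outside $S$.
\begin{enumerate}
\item For each $j$, the spikes and the atoms of the clean empty block whose labels lie in $H_j^{\perp}$.
\item For each labeled atom of $S$, the other $h-1$ atoms of its block with labels in an isolating coset $a+H_j$.
\item For each $\vct{y}\in\coll{Y}_S$, the atoms with labels in $H_1$ from one clean block that carries $\vct{y}$.
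\end{enumerate}
The only listed atoms that can belong to $S$ are the spikes in 1). We have
$$
\abs{T}\le2Jk/h+2qsh\le(4J+2)\sqrt{qsk}.
$$

It remains to check the span. By~\eqref{eqn:comb2} and 2), the span of $T$ contains each spike in $S$. Consequently, it contains every vector supported on some $H_j^{\perp}$. By~\eqref{eqn:comb1}, the atoms in 3) that carry $\vct{y}$ sum to $h\sqrt{\theta}\,\vct{y}$ plus a vector supported on $H_1^{\perp}$. So the span contains $\coll{Y}_S$, and hence the columns of $\mtx{\Psi}$ in $S$. Finally, take any remaining atom of $S$. By~\eqref{eqn:comb1}, the sum of the atoms in its isolating coset lies in the span of $T$. All the other terms of this sum belong to $T$.
\end{IEEEproof}

For large $m$, we have $5q\le m^{\varepsilon}$ and $(4J+2)\sqrt{qk}\le m^{\varepsilon+\alpha}\le m^{\varepsilon}\mu^{-1}$. Theorem~\ref{thm:gap} now follows from Lemmas~\ref{lem:frame} and~\ref{lem:replace}.

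\section{Algebraic Rank Estimates}\label{sec:algebra}

We turn to Theorem~\ref{thm:factor}, and we release the notation of Section~\ref{sec:reduction}. The columns of $\mtx{Y}$ will be attached to points of a vector space over $\F_p$. The atoms will be attached to curves, which are much more numerous. An atom will have at most $p^2$ constituents, while its expected correlations will be at most $p^{1-g}$, where $g$ is any fixed integer. This section develops the estimate behind the second claim.

Fix $g\ge2$. Choose a prime $r$ such that $\ell=r-1>5g^3$. All algebras are commutative and have an identity. We often use the following fact: an algebra of dimension at most $g$ is spanned by the polynomials of degree at most $g$ in any set of generators. Indeed, the spans for successive degrees grow strictly until they stabilize.

\subsection{Generic Polynomials}

The first lemma supplies the coefficients of the curves. When $\coll{O}$ is the algebra of functions on $u$ points, it says that the coefficient vectors of $u$ curves satisfy fewer than $u$ linear relations. In particular, the curves form no short cycle.

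\begin{lemma}\label{lem:generic}
There are a nonzero polynomial $D\in\mathbb{Z}[x_1,\dots,x_\ell]$ and polynomials $a_{ij}\in\mathbb{Z}[x_1,\dots,x_\ell]$ of degree at most $g$, for $1\le i\le\ell-g$ and $0\le j\le2g$, with the following property for all large primes $p$.

Let $\coll{O}$ be a quotient of $\F_p[x_1,\dots,x_\ell]$ of dimension $u$, where $1\le u\le g$, in which $D$ is a unit. Then the $\F_p$-span of the vectors $\vct{a}_i=(a_{i,0},\dots,a_{i,2g})$ has codimension less than $u$ in $\coll{O}^{2g+1}$.
\end{lemma}

\begin{IEEEproof}
We first work over $\C$. Let $\coll{A}$ be the vector space of arrays $a=(a_{ij})$ of polynomials of degree at most $g$. A \emph{configuration} of order $u$ consists of an algebra structure $\coll{O}$ on $\C^u$, a generating tuple $x\in\coll{O}^{\ell}$, an algebra homomorphism $\chi:\coll{O}\to\C$, and a subspace $W\subset\coll{O}^{2g+1}$ of codimension $u$. The configurations form a constructible set of dimension at most $u^3+u\ell+u+2gu^2$.

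Let $Z_u$ be the set of pairs, consisting of an array and a configuration, for which $\vct{a}_i(x)\in W$ for all $i$. Evaluation at $x$ maps the polynomials of degree at most $g$ onto $\coll{O}$. For a fixed configuration, the admissible arrays therefore have codimension $u(\ell-g)$ in $\coll{A}$. For $u\le g$, we obtain
$$
\dim Z_u-\dim\coll{A}\le u^3+ug+u+2gu^2\le5g^3<\ell.
$$
Thus the map $Z_u\to\coll{A}\times\C^{\ell}$ that records $(a,\chi(x))$ does not have Zariski dense image. Everything is defined over $\mathbb{Q}$, so one nonzero integer polynomial $\Delta$ vanishes on the images of $Z_1,\dots,Z_g$. Choose an integer array $a$ for which $D=\Delta(a,\cdot)$ is nonzero.

Suppose that the $\vct{a}_i$ span a subspace of codimension at least $u$ for some complex quotient $\coll{O}$ of dimension $u\le g$. Choose any homomorphism $\chi:\coll{O}\to\C$. Then $\chi(D)=\Delta(a,\chi(x))=0$, so $D$ is not a unit. This proves the assertion over $\C$.

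With $a$ and $D$ fixed, the assertion is a first-order sentence in the language of fields, since an algebra is specified by its structure constants. It therefore holds over $\overline{\F}_p$ for all large $p$~\cite[Cor.~2.2.10]{Mar02}. Extension of scalars preserves dimensions and units, so it also holds over $\F_p$.
\end{IEEEproof}

\subsection{Functionals of Low Rank}

From now on, $p$ is a large prime and $\F=\F_p$. Let $\coll{P}_j$ be the space of polynomials of degree at most $j$ in $\F[x_1,\dots,x_r]$.

Choose a basis $\omega_1,\dots,\omega_r$ for $\F_{p^r}$ over $\F$. The \emph{norm form}
$$
\nu(x)=\prod\nolimits_{j=0}^{r-1}\Bigl(\sum\nolimits_i\omega_i^{p^j}x_i\Bigr)
$$
is homogeneous of degree $r$ and has coefficients in $\F$. It has no nontrivial zero over any extension of $\F$ of degree at most $g$. Indeed, such a degree is coprime to $r$, so each conjugate of the basis remains linearly independent over the extension.

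Choose an irreducible polynomial $\pi\in\F[t]$ of degree $2g$, and define
\begin{align*}
\coll{U}_1&=\{P(t)/\pi(t):\deg P\le2g\},\\
\coll{U}_2&=\{P(t)/\pi(t)^2:\deg P\le4g\}.
\end{align*}
These functions have no poles in $\F$. We have $1\in\coll{U}_1\subset\coll{U}_2$, and the product of two elements of $\coll{U}_1$ lies in $\coll{U}_2$.

Put $d=4gr+\deg D$ and $M=d+r-1$. Define
\begin{gather*}
\coll{L}=\nu+\coll{P}_{r-1},\qquad
\coll{R}=\coll{P}_d\otimes\coll{U}_2,\\
\coll{H}=\nu\coll{R}+\coll{P}_M\otimes\coll{U}_2.
\end{gather*}
Note that $L\coll{R}\subset\coll{H}$ for each $L\in\coll{L}$. We say that $L$ \emph{misses} a linear functional $\gamma:\coll{H}\to\F$ when $\gamma(L\coll{R})=0$.

We need two classical facts about a homogeneous ideal $I$ in a polynomial ring $\coll{S}$ over a field~\cite[Thms.~4.2.10 and~4.3.3]{BH98}. Write $h_j=\dim(\coll{S}/I)_j$, and suppose that $h_j\le j$.
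\begin{itemize}
\item (Macaulay) We have $h_{j+1}\le h_j$.
\item (Gotzmann) If $I$ is generated in degree $j$ and $h_{j+1}=h_j$, then $h_i=h_j$ for all $i\ge j$.
\end{itemize}

\begin{lemma}\label{lem:lowrank}
Let $\gamma$ be a nonzero functional on $\coll{H}$ that is missed by at least a $p^{-g}$ fraction of $\coll{L}$. Then its restriction to $\coll{P}_M\otimes\coll{U}_2$ is nonzero and factors through $\coll{O}\otimes\coll{U}_2$, where $\coll{O}$ is a quotient of $\F[x_1,\dots,x_r]$ of dimension at most $g$.
\end{lemma}

\begin{IEEEproof}
Fix a polynomial $L$ that misses $\gamma$. For $R\in\coll{R}$, we have $\gamma(\nu R)=\gamma((\nu-L)R)$, and $(\nu-L)R\in\coll{P}_M\otimes\coll{U}_2$. So the restriction determines $\gamma$ and must be nonzero.

Let $\coll{S}=\F[x_0,\dots,x_r]$, and identify its homogeneous component $\coll{S}_j$ with $\coll{P}_j$ by setting $x_0=1$. Define a homogeneous ideal $I$ by
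$$
I_j=\{P\in\coll{S}_j:\gamma(P\coll{S}_{M-j}\otimes\coll{U}_2)=0\}
$$
for $j\le M$, and $I_j=\coll{S}_j$ for $j>M$. The members of $\coll{L}$ that miss $\gamma$ form a coset of $I_{r-1}$. Hence $h_{r-1}\le g\le r-1$. Also, the homogenization of $L$ belongs to $I_r$.

By Macaulay's theorem, $h_j$ is nonincreasing for $j\ge r-1$. So there is an index $j$ with $r\le j\le r+g\le M$ and $h_{j+1}=h_j=u\le g$. Let $I'\subset I$ be the ideal generated by $I_j$. The dimension of $(\coll{S}/I')_{j+1}$ is at least $h_{j+1}=u$, and Macaulay's theorem shows that it is at most $u$. Gotzmann's theorem now gives $\dim(\coll{S}/I')_i=u$ for all $i\ge j$.

Thus $I'$ defines a finite projective scheme of length $u$, and each of its points has degree at most $g$ over $\F$. The homogenization of $L$ vanishes on this scheme because its multiples of degree $j$ lie in $I'$. A point with $x_0=0$ would be a nontrivial zero of $\nu$, which is impossible. So the scheme lies in the chart $x_0=1$, where its coordinate ring $\coll{O}$ has dimension $u$.

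The natural map $(\coll{S}/I')_M\to\coll{O}$ is onto because $M\ge g$. The dimensions agree, so it is an isomorphism. Finally, $\gamma$ vanishes on $I'_M\otimes\coll{U}_2$.
\end{IEEEproof}

\subsection{Random Multipliers Rarely Miss}

With the polynomials from Lemma~\ref{lem:generic}, define
$$
f_i(x,t)=\frac{1}{\pi(t)}\sum\nolimits_{j=0}^{2g}a_{ij}(x)\,t^j,\qquad1\le i\le\ell-g.
$$
Let $\coll{K}$ be the sum of the three spaces
\begin{equation}\label{eqn:K}
\operatorname{span}\{f_if_j\},\quad
\coll{P}_g\otimes1,\quad
(x_rD-1)\coll{P}_g\otimes\coll{U}_2.
\end{equation}
Our choice of $d$ ensures that $\coll{K}\subset\coll{P}_M\otimes\coll{U}_2$. Let $\Gamma$ be the space of linear functionals on $\coll{H}$ that vanish on $\coll{K}$.

\begin{prop}\label{prop:miss}
Each nonzero $\gamma\in\Gamma$ is missed by less than a $p^{-g}$ fraction of $\coll{L}$.
\end{prop}

\begin{IEEEproof}
Suppose not. Lemma~\ref{lem:lowrank} lets us regard $\gamma$ as a nonzero functional on $\coll{O}\otimes\coll{U}_2$. Divide $\coll{O}$ by the ideal $\{y:\gamma(y\coll{O}\otimes\coll{U}_2)=0\}$. After this step, $u=\dim\coll{O}$ lies between $1$ and $g$, and
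\begin{equation}\label{eqn:faithful}
\gamma(y\coll{O}\otimes\coll{U}_2)\ne0\quad\text{for each nonzero }y\in\coll{O}.
\end{equation}
Recall that $\coll{P}_g$ maps onto $\coll{O}$. The third space in~\eqref{eqn:K}, together with~\eqref{eqn:faithful}, shows that $x_rD=1$ in $\coll{O}$. In a finite-dimensional algebra, the inverse of $D$ is a polynomial in $D$. So $x_1,\dots,x_\ell$ generate $\coll{O}$, and Lemma~\ref{lem:generic} applies.

Consider the symmetric bilinear form $B(v,v')=\gamma(vv')$ on $\coll{O}\otimes\coll{U}_1\cong\coll{O}^{2g+1}$. Call a subspace \emph{isotropic} if $B$ vanishes identically on it. Modulo the radical of $B$, such a subspace has dimension at most $\frac12\operatorname{rank}B$. We claim that
\begin{equation}\label{eqn:rank}
\operatorname{rank}B\ge2u.
\end{equation}

The second space in~\eqref{eqn:K} shows that $\coll{O}\otimes1$ is isotropic. If it meets the radical trivially, then~\eqref{eqn:rank} follows.

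Otherwise, the radical contains $y\otimes1$ for some $y\ne0$. By~\eqref{eqn:faithful}, there is an element $y'\in\coll{O}$ for which $\lambda=\gamma(yy'\otimes\cdot\,)$ is nonzero on $\coll{U}_2$. This functional vanishes on $\coll{U}_1$. Hence $\lambda(P/\pi^2)=\bar\lambda(P\bmod\pi)$ for a nonzero functional $\bar\lambda$ on the field $\F[t]/(\pi)$. For polynomials $P,P'$ of degree less than $2g$,
$$
B(y\otimes P/\pi,\ y'\otimes P'/\pi)=\bar\lambda(PP'\bmod\pi).
$$
This pairing is nondegenerate, so $\operatorname{rank}B\ge2g\ge2u$. The claim holds in both cases.

The first space in~\eqref{eqn:K} shows that the span of the $f_i$ is isotropic. By~\eqref{eqn:rank}, it has codimension at least $u$ in $\coll{O}^{2g+1}$. This contradicts Lemma~\ref{lem:generic}.
\end{IEEEproof}

\section{Sparse Factorization under Strong Incoherence}\label{sec:factor}

We are ready to prove Theorem~\ref{thm:factor}. Fix an integer $g\ge2+3A/\varepsilon$. For large $m$, the prime number theorem for arithmetic progressions provides a prime $p\equiv1\pmod{4g}$ with $m^{\varepsilon/3}\le p\le m^{\varepsilon/2}$. Then
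\begin{equation}\label{eqn:p}
p^2\le m^{\varepsilon}\quad\text{and}\quad p^{g-2}\ge m^{A}\ge m.
\end{equation}
We use the objects from Section~\ref{sec:algebra}. Their degrees and dimensions are bounded in terms of $g$ alone. Let $\psi$ be a nontrivial additive character of $\F$.

\subsection{Two Identities}

Let $\Lambda$ be the set of nonzero $4g$th powers in $\F$, so $\abs{\Lambda}=(p-1)/(4g)$. The function $1/\pi(t)$ takes at least $p/(2g)\ge\abs{\Lambda}+1$ values on $\F$. Chebotar\"ev's theorem states that every square submatrix of the Fourier matrix of prime order is invertible~\cite{Tao05}. Therefore, we can find complex numbers $c_t$ such that
\begin{equation}\label{eqn:stencil}
\sum_{t\in\F}c_t\,\psi\bigl(w/\pi(t)\bigr)=
\begin{cases}1,&w=0,\\0,&w\in\Lambda.\end{cases}
\end{equation}

Define
$$
E=\{e\in\F^r:e_rD(e_1,\dots,e_\ell)=1\}.
$$
Since $D$ is a fixed nonzero polynomial, $\abs{E}\ge p^{\ell}/2$ for large $p$. Each $e\in E$ indexes a curve $t\mapsto f(e,t)$ in $\F^{\ell-g}$, where $f=(f_1,\dots,f_{\ell-g})$.

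Fix a linear projection $\Pi$ of $\coll{H}$ onto $\coll{K}$. For $e\in E$ and $t\in\F$, the formula $\vartheta_{e,t}(h)=(h-\Pi h)(e,t)$ defines an element of $\Gamma$. The third space in~\eqref{eqn:K} vanishes on $E\times\F$. For each $h\in\coll{H}$, we may therefore fix a quadratic form $Q_h$ on $\F^{\ell-g}$ and a polynomial $P_h\in\coll{P}_g$ such that
\begin{equation}\label{eqn:split}
h(e,t)=\vartheta_{e,t}(h)+Q_h(f(e,t))+P_h(e)
\end{equation}
for all $e\in E$ and $t\in\F$.

\subsection{The Factorization}

For each point $z\in E$ and each coordinate $i\in\{1,\dots,m\}$, draw
$$
\xi\in\F,\qquad L\in\coll{L}_z=\{L\in\coll{L}:L(z)=0\},\qquad R\in\coll{R}
$$
uniformly at random, with all choices independent. Set
$$
h(x,t)=\frac{\nu(x-z)^{4g}}{\pi(t)}+L(x)R(x,t).
$$
Then $h\in\coll{H}$. We call $(\xi,L,R,h)$ the \emph{data at $(z,i)$}.

The columns of $\mtx{Y}$ are indexed by a point $v\in\F^{\ell-g}$, a functional $\gamma\in\Gamma$, and a linear functional $\beta$ on $\coll{P}_{r-1}$. They are
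$$
\vct{y}_{v,\gamma,\beta}(i)=\frac{1}{\sqrt m}\sum_{z\in E}\psi\bigl(\xi+Q_h(v)+\gamma(h)+\beta(L-\nu)\bigr),
$$
where each term uses the data at $(z,i)$.

The columns of $\mtx{\Psi}$ are indexed by $e\in E$, by $\gamma\in\Gamma$, and by those $\beta$ with $\beta(1)=0$. Writing $\delta_e$ for evaluation at $e$, we define
\begin{equation}\label{eqn:atom}
\vct{\varphi}_{e,\gamma,\beta}=\sum_{t,b\in\F}\frac{c_t\,\psi(b\,\nu(e))}{p}\;
\vct{y}_{f(e,t),\ \gamma+\vartheta_{e,t},\ \beta+b\delta_e}.
\end{equation}
This formula gives $\mtx{\Psi}=\mtx{Y}\mtx{X}$, where each column of $\mtx{X}$ has at most $p^2\le m^{\varepsilon}$ nonzero entries.

The matrix $\mtx{Y}$ has $n=p^{\ell-g}\abs{\Gamma}\abs{\coll{P}_{r-1}}$ columns, and $\mtx{\Psi}$ has $N=\abs{E}\abs{\Gamma}\abs{\coll{P}_{r-1}}/p$ columns. By~\eqref{eqn:p},
$$
N/n\ge p^{g-1}/2\ge m^{A}.
$$
Furthermore, $\log_pN$ is bounded in terms of $g$, so $N\le m^{C}$.

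Almost everything in~\eqref{eqn:atom} cancels.

\begin{lemma}\label{lem:cancel}
With the data at $(e,i)$,
$$
\vct{\varphi}_{e,\gamma,\beta}(i)=m^{-1/2}\,\psi\bigl(\xi-P_h(e)+\gamma(h)+\beta(L-\nu)\bigr).
$$
In particular, the columns of $\mtx{\Psi}$ are unit vectors.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eqn:split}, the data at $(z,i)$ contribute the following amount to coordinate $i$ of~\eqref{eqn:atom}:
\begin{multline*}
m^{-1/2}\,\psi\bigl(\xi-P_h(e)+\gamma(h)+\beta(L-\nu)\bigr)\\
\times\Bigl[\frac1p\sum\nolimits_b\psi(bL(e))\Bigr]\Bigl[\sum\nolimits_tc_t\,\psi(h(e,t))\Bigr].
\end{multline*}
The first bracket equals one if $L(e)=0$ and zero otherwise. When $L(e)=0$, we have $h(e,t)=w/\pi(t)$ with $w=\nu(e-z)^{4g}$. If $z\ne e$, then $w\in\Lambda$, and the second bracket vanishes by~\eqref{eqn:stencil}. If $z=e$, then $L(e)=0$ and $w=0$, so both brackets equal one.
\end{IEEEproof}

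\subsection{Incoherence and Tightness}

\begin{lemma}\label{lem:incoherent}
With probability tending to one as $m\to\infty$, the matrix $\mtx{\Psi}$ is a tight frame with coherence at most $5\sqrt{(\log N)/m}$.
\end{lemma}

\begin{IEEEproof}
The set $\coll{L}_e$ is a $1/p$ fraction of $\coll{L}$. The map $L\mapsto L-\nu$ induces a bijection from $\coll{L}_e$ onto $\coll{P}_{r-1}/\F$, and the functionals with $\beta(1)=0$ form the dual of this quotient.

Consider two different indices $(e,\gamma,\beta)$ and $(e',\gamma',\beta')$. By Lemma~\ref{lem:cancel}, the inner product of the corresponding columns is an average of $m$ independent random variables of modulus one. We bound their common mean in three cases.
\begin{enumerate}
\item If $e\ne e'$, the mean is zero because the two values of $\xi$ are independent and uniform.
\item If $e=e'$ and $\gamma=\gamma'$, the mean is zero because $(\beta-\beta')(L-\nu)$ is uniform on $\F$.
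\item If $e=e'$ and $\gamma\ne\gamma'$, condition on $L$. The value $(\gamma-\gamma')(LR)$ is uniform unless $L$ misses $\gamma-\gamma'$. By Proposition~\ref{prop:miss}, a uniform element of $\coll{L}_e$ misses with probability at most $p^{1-g}$.
\end{enumerate}
In each case, the mean has modulus at most $p^{1-g}\le1/m$. Apply Hoeffding's inequality to the real and imaginary parts. The average differs from its mean by more than $4\sqrt{(\log N)/m}$ with probability at most $4N^{-4}$. A union bound over all pairs yields the coherence estimate.

For tightness, fix $e$ and $\gamma$, and sum over $\beta$. By Lemma~\ref{lem:cancel},
$$
\sum\nolimits_{\beta}\vct{\varphi}_{e,\gamma,\beta}(i)\,\overline{\vct{\varphi}_{e,\gamma,\beta}(i')}=0
$$
whenever the polynomials $L$ drawn at $(e,i)$ and $(e,i')$ differ. The probability that they coincide for some $e$ and some $i\ne i'$ is at most
$$
\frac{\abs{E}\,m^2}{\abs{\coll{L}_e}}\le p^{\,r+2g+1-\dim\coll{P}_{r-1}}.
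$$
This bound tends to zero, since $\dim\coll{P}_{r-1}\ge r^2/2$ and $r>5g^3$. When no coincidence occurs, $\mtx{\Psi}\mtx{\Psi}^*$ is diagonal. Its diagonal entries equal $N/m$ because every entry of $\mtx{\Psi}$ has modulus $m^{-1/2}$.
\end{IEEEproof}

Any outcome that satisfies the conclusion of Lemma~\ref{lem:incoherent} establishes Theorem~\ref{thm:factor}. By Section~\ref{sec:reduction}, Theorem~\ref{thm:gap} follows.

\end{document}
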